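# Learning the whole preference relation behind a CP-net

Claude

*Autonomous unpublished manuscript*

**Abstract.** A CP-net describes only part of a user's preference relation. We ask how many random comparisons are needed to learn the *whole* relation, up to a fraction $\varepsilon$ of misordered pairs, when only its dependence graph is known. For uniformly distributed outcomes over $n$ binary attributes, we answer this for every directed graph, up to logarithmic factors in the exponent. All acyclic graphs cost $2^{\tilde\Theta(\sqrt n/\varepsilon)}$ examples, as separability does, however large their tables are. In general the cost is governed by the sets of attributes that all depend on one another, and for fixed $\varepsilon$ it is subexponential exactly when these sets have size $o(n)$. The lower bounds hold even for a learner that is given the CP-net and chooses its own questions. We also determine, for every graph and within a constant factor, how far swaps can move a random outcome in a completion.

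## 1 Introduction

A system that recommends flats or films must be able to say, of most pairs of items, which one its user will like better. The items are tuples of attribute values and are far too numerous to be ranked one by one, so the system has to generalize from the comparisons it has observed. A common way of making this possible is to assume that the preference over each attribute depends only on certain other attributes. These dependences form a graph, and the local preferences form a CP-net [2].

Lang and Mengin [1] stress that the user's preference relation is a linear order *completing* her CP-net, and that the examples come from this order. They regard it as the ideal target of learning. Because linear orders are so numerous, they look instead for a CP-net consistent with the examples. The net is also the target in later work on passive learning [3] and on learning from swaps and queries [4, 5]. Complete orders have been learned under much stronger assumptions, such as being lexicographic [6].

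The net, however, may decide very few comparisons. A separable net on $n$ binary attributes compares two random outcomes with probability less than $2(3/4)^n$. We therefore ask the following question, which we have not seen considered: *how many examples does it take to learn the completion itself, as a function of the graph?* In [1] the simplicity of a graph is judged by its edges and the size of its tables. Neither determines the answer.

*Example 1.* Take $n$ binary attributes and a fixed error rate below $1/2$. Let $G_0$ have no edges. In $G_1$, let each attribute depend on all the earlier ones, so that the tables have $2^n-1$ rows. In $G_2$, let $n^{2/3}$ attributes all depend on one another, with no other edges. We shall see that $G_0$ and $G_1$ both require $2^{n^{1/2+o(1)}}$ examples. The graph $G_2$ has far fewer edges and far smaller tables than $G_1$, yet it requires $2^{n^{2/3+o(1)}}$.

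The closest earlier results concern Boolean functions. Bshouty and Tamon [7] learn monotone functions from $n^{O(\sqrt n/\varepsilon)}$ examples, by bounding their total influence and applying the low-degree algorithm of [8]. Lower bounds are given in [9, 10]. This is the Boolean counterpart of the separable case, and our algorithm follows the same plan. Kim, Maldonado and Wellens [11] bound the total influence of a quadratic threshold function supported on a graph by $\sqrt{\chi_f n}$, where $\chi_f$ is the fractional chromatic number. Our influence bound replaces $\chi_f$ by the clique number, allows directed dependences and arbitrary tables, and in this generality has a form that is tight for every graph. Our hard instances adapt Talagrand's random monotone formulas [12].

Section 2 defines the problem and states the main result. Section 3 shows that, already for separable relations, consistency with the examples is not enough. Section 4 treats arbitrary graphs and proves the upper and lower bounds. Section 5 concludes.

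## 2 The learning problem

### 2.1 CP-nets and their completions

Let $\mathcal V=\{1,\dots,n\}$, with $n\ge2$, be a set of attributes with finite domains $D_i$ of size at most $d$. The set of *outcomes* is $D=D_1\times\dots\times D_n$. A *swap* on $i$ is a pair of outcomes that differ only on $i$.

Let $G$ be a directed graph on $\mathcal V$, without loops but possibly with cycles, and let $\mathsf{Par}(i)$ be the set of parents of $i$. A *CP-net* $\mathcal N$ over $G$ gives a linear order on $D_i$ for each $i$ and each assignment to $\mathsf{Par}(i)$. It thereby orders every swap, and $\succ_{\mathcal N}$ denotes the transitive closure. A *completion* of $\mathcal N$ is a linear order on $D$ containing $\succ_{\mathcal N}$. We write $\mathcal L(G)$ for the set of all completions of CP-nets over $G$. As in [1], a table need not make use of every parent. When $G$ has no edges, the orders in $\mathcal L(G)$ are called *separable*.

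### 2.2 Examples and errors

Outcomes are drawn from a known product distribution $\mu$ on $D$, which we may assume has full support. In the *uniform binary case*, $D=\{-1,1\}^n$ and $\mu$ is uniform.

For a linear order $\succ$, let $\sigma(x,y)$ be $1$ if $x\succ y$, $-1$ if $y\succ x$, and $0$ if $x=y$. A *random example* is a triple $(x,y,\sigma(x,y))$, with $x,y$ drawn independently from $\mu$. The distance $\Delta(\succ,\succ')$ is the probability that the two orders disagree on such a pair.

**Definition 1** *In the uniform binary case, $m(G,\varepsilon)$ is the least $m$ for which some learner, given $m$ random examples from any $\succ\in\mathcal L(G)$, outputs a linear order $\succ'$ with $\mathbb E\,\Delta(\succ,\succ')\le\varepsilon$.*

### 2.3 Mutual dependences

A *clique* of $G$ is a set of attributes each of which is a parent of all the others. Singletons and the empty set count as cliques. Let $\omega=\omega(G)$ be the largest size of a clique. Thus $\omega=1$ exactly when $G$ has no cycle of length two, and in particular when $G$ is acyclic.

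**Definition 2** *For a partition of $\mathcal V$ into cliques, list the sizes as $c_1\ge c_2\ge\dots\ge c_n$, padding with zeros. Let*
$$K(G,\varepsilon)=\max_{\text{partitions}}\ \min_{0\le l\le n}\Big(c_1+\dots+c_l+\frac1\varepsilon\sqrt{\textstyle\sum_{j>l}c_j^2}\ \Big).$$

The inner expression is a form of the interpolation functional between $\ell_1$ and $\ell_2$, familiar from the study of sums of random signs [13].

**Observation 1** *If $n^{-1/2}\le\varepsilon\le1$, then $\max(\omega,\sqrt n/\varepsilon)\le K(G,\varepsilon)\le\min(n,\sqrt{\omega n}/\varepsilon)$.*

For the upper bounds, take $l=n$ and $l=0$. For the lower bounds, use a partition containing a largest clique, and then the partition into singletons. For the latter, $l+\sqrt{n-l}/\varepsilon$ is concave in $l$, so it is smallest at an endpoint.

Our main result is the following.

**Proposition 1** *For every $\delta>0$ there are $\gamma_1,\gamma_2>0$ such that, for all large enough $n$, all directed graphs $G$ on $n$ attributes and all $\varepsilon\in[n^{-1/2},\frac12-\delta]$,*
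$$\gamma_1\,K(G,\varepsilon)\ \le\ \log_2 m(G,\varepsilon)\ \le\ \gamma_2\,K(G,\varepsilon)\,\sqrt{1+\ln\omega}\ \log_2 n .$$
*The lower bound also holds for randomized learners that know the user's CP-net and adaptively choose which pairs she compares.*

At $\varepsilon=n^{-1/2}$ we already have $K=n$, so smaller errors require $2^{\Omega(n)}$ examples on every graph.

*Example 2.* If $G$ is acyclic, then $K=\sqrt n/\varepsilon$. If the attributes split into two halves, each attribute depending on the whole opposite half, then $\omega=2$ and $K\le\sqrt{2n}/\varepsilon$. For $n/\omega$ disjoint cliques of size $\omega$, $K=\min(n,\sqrt{\omega n}/\varepsilon)$. For one clique of size $\omega$ and no other mutual dependence, $K$ is within a factor 2 of $\omega+\sqrt n/\varepsilon$. This accounts for Example 1.

## 3 Fitting separable preference relations

A set of examples is *strongly consistent* with $\mathcal N$ if some completion of $\mathcal N$ satisfies all of them [1]. One might try to learn by returning any such completion. This can fail on samples far larger than those of Proposition 1.

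**Proposition 2** *In the uniform binary case, fix a separable order $\succ'$ and draw $m=o((4/3)^n)$ random pairs. With probability $1-o(1)$, however the pairs are labelled, some separable order at distance $o(1)$ from $\succ'$ satisfies all the resulting examples.*

*Proof:* Let $\mathcal N$ be the net of $\succ'$, let $\mathcal E$ be the set of examples, and let $\theta=(3/4)^n=\Pr[x\succeq_{\mathcal N}y]$.

A cycle in $\succ_{\mathcal N}\cup\,\mathcal E$ yields a cyclic sequence of $k\ge1$ distinct examples in which the loser of each is $\succeq_{\mathcal N}$ the winner of the next. For a fixed sequence of $k$ pairs with fixed labels, these $k$ events involve disjoint pairs of independent outcomes, so they all hold with probability $\theta^k$. The probability that some labelling creates a cycle is therefore at most $\sum_{k\ge1}(2m\theta)^k=o(1)$.

Let $F$ be the set of outcomes that are neither equal nor $\succ_{\mathcal N}$-comparable to a sampled outcome. Then $\mathbb E\,\mu(D\setminus F)\le4m\theta=o(1)$. Add to $\succ_{\mathcal N}\cup\,\mathcal E$ the restriction of $\succ'$ to $F$. This creates no new cycle. Indeed, a cycle using no example would lie in $\succ'$, and a cycle using both an example and an added pair would contain a $\succeq_{\mathcal N}$-path between $F$ and a sampled outcome. Any linear extension is separable, satisfies $\mathcal E$, and is within $2\mu(D\setminus F)$ of $\succ'$. Markov's inequality finishes the proof. ■

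If $\succ'$ is the reverse of a separable target, we obtain a separable order that fits every example and is wrong on almost every pair.

## 4 Learning preference relations over an arbitrary structure

### 4.1 Bounding the effect of a swap

The *score* of an outcome is $r(x)=\mathbb E_y\,\sigma(x,y)\in[-1,1]$. If $x\succ x'$, then $\sigma(x,y)\ge\sigma(x',y)$ for all $y$. Hence, for any $x,x'$,
$$|r(x)-r(x')|=\mathbb E_y\,|\sigma(x,y)-\sigma(x',y)|.\tag{1}$$

Let $x^{(i)}$ be obtained from $x$ by redrawing attribute $i$, and put $I_i(f)=\mathbb E\,|f(x)-f(x^{(i)})|$. We say that $f$ *follows* $\succ$ if $x\succ y$ implies $f(x)\ge f(y)$. The score is such a function.

We use the standard orthogonal expansion on a product space [14, Ch. 8]. For each $i$, choose an orthonormal basis $\phi_{i,0}=1,\phi_{i,1},\dots$ of the real functions on $D_i$. The products $\phi_\alpha(x)=\prod_i\phi_{i,\alpha_i}(x_i)$ form an orthonormal basis on $D$. Write $\hat f(\alpha)=\mathbb E[f\phi_\alpha]$ and $\operatorname{supp}\alpha=\{i:\alpha_i\ne0\}$. Then
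$$\sum_\alpha\hat f(\alpha)^2=\mathbb E f^2,\qquad \sum_{\alpha:\ \alpha_i\ne0}\hat f(\alpha)^2=\tfrac12\,\mathbb E\big(f(x)-f(x^{(i)})\big)^2.\tag{2}$$

**Definition 3** *$\lambda(G)$ is the maximum of $\sum_i\sqrt{\Pr[i\in C]}$ over all probability distributions on the cliques $C$ of $G$.*

A uniformly random singleton gives $\lambda(G)\ge\sqrt n$, and the Cauchy–Schwarz inequality gives $\lambda(G)\le\sqrt{\omega n}$. In particular $\lambda(G)=\sqrt n$ for every acyclic graph. We write $G[U]$ for the subgraph induced by $U$.

**Proposition 3** *Let $\succ\in\mathcal L(G)$, and let $f:D\to[-1,1]$ follow $\succ$. For every $U\subseteq\mathcal V$,*
$$\sum_{i\in U}I_i(f)\le2\lambda(G[U]).$$
*In the uniform binary case the factor 2 can be dropped.*

*Proof:* As in [11, 15], we first express $I_i(f)$ as a correlation. Let $s_i(x)=\mathbb E[\sigma(x,x^{(i)})\mid x]$. The pair $(x,x^{(i)})$ is exchangeable and $\sigma$ is antisymmetric, so
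$$I_i(f)=\mathbb E\big[(f(x)-f(x^{(i)}))\,\sigma(x,x^{(i)})\big]=2\,\mathbb E[fs_i].$$

Since $\succ\in\mathcal L(G)$, the function $s_i$ depends only on $i$ and its parents. By antisymmetry, its average over $x_i$ is zero whatever the other values. Hence $\hat s_i(\alpha)=0$ unless
$$i\in\operatorname{supp}\alpha\subseteq\{i\}\cup\mathsf{Par}(i).$$
Let $C(\alpha)$ be the set of $i\in U$ satisfying this condition. If $i\ne j$ both lie in $C(\alpha)$, then $j\in\mathsf{Par}(i)$ and $i\in\mathsf{Par}(j)$. So $C(\alpha)$ is a clique of $G[U]$.

Draw $\alpha$ with probability $\hat f(\alpha)^2$ and put $C=C(\alpha)$. With the remaining probability $1-\mathbb Ef^2$, put $C=\emptyset$. For $i\in U$, Cauchy–Schwarz gives
$$\mathbb E[fs_i]=\sum_{\alpha:\ i\in C(\alpha)}\hat f(\alpha)\hat s_i(\alpha)\le\|s_i\|_2\sqrt{\Pr[i\in C]}.$$
Now sum over $i\in U$. We always have $|s_i|\le1$, and $|s_i|=1/2$ in the uniform binary case. ■

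For instance, let $p$ be a quadratic polynomial on $\{-1,1\}^n$ supported on an undirected graph, whose edges we read in both directions. Ordering outcomes by $p$, with ties broken lexicographically, gives an order in $\mathcal L(G)$. So the sign of $p$ has total influence at most $\sqrt{\omega n}$. As $\omega\le\chi_f$, this sharpens [11, Th. 1.2].

The parameter $\lambda$ is the right one for every graph.

**Proposition 4** *In the uniform binary case, for every $G$,*
$$\frac{\lambda(G)}{2\pi}\le\max_{\succ\in\mathcal L(G)}\sum_iI_i(r)\le\lambda(G).$$

*Proof:* Only the lower bound remains. Take a random clique $C$ attaining $\lambda(G)$. Let $p_i=\Pr[i\in C]$, and let $q$ be the law of $C\setminus\{n\}$. Write outcomes as $(x,z)$, where $z$ is attribute $n$. With independent standard Gaussian variables $g_B$, put
$$u(x)=\sum_Bg_B\sqrt{q(B)}\prod_{i\in B}x_i .$$

If $x,x'$ differ only on $i<n$, then $u(x)$ and $u(x')$ are standard Gaussians with correlation $1-2p_i$. By Sheppard's formula [14], their signs differ with probability $\frac1\pi\arccos(1-2p_i)=\frac2\pi\arcsin\sqrt{p_i}\ge\frac2\pi\sqrt{p_i}$. Let $f$ be the indicator of $u>0$, and let $\rho_i$ be the probability over $x$ that flipping $i$ changes $f$. We can fix the $g_B$ so that $\sum_{i<n}\rho_i\ge\frac2\pi(\lambda(G)-1)$.

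Order the outcomes first by $f(x)$, then by $z$, then by $u(x)$, and finally lexicographically. A swap on $n$ always favours $z=1$. A swap on $i<n$ is decided by the sign of $u(x)-u(x')$, or by $x_i$ if this difference is zero. The difference involves only cliques containing $i$, so the order belongs to $\mathcal L(G)$.

Let $\beta=\mathbb Ef$. From bottom to top, the order has four tiers $(f,z)=(0,-1),(0,1),(1,-1),(1,1)$, of masses $\frac{1-\beta}2,\frac{1-\beta}2,\frac\beta2,\frac\beta2$. A swap that changes $f$ jumps over the second tier if $z=-1$, and over the third if $z=1$. By (1), it changes $r$ by at least $1-\beta$ or $\beta$ respectively. Redrawing an attribute flips it with probability $1/2$, so $I_i(r)\ge\rho_i/4$ for $i<n$.

Flipping $z$ moves an outcome to the same position in the other tier with the same $f$. Hence $I_n(r)=\frac12(\beta^2+(1-\beta)^2)\ge\frac14$. The total is at least $\frac{\lambda(G)-1}{2\pi}+\frac14\ge\frac{\lambda(G)}{2\pi}$. ■

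### 4.2 Computing an order from a set of examples

The next result holds for all finite domains and product distributions. It allows a set $A$ of attributes to be treated exhaustively.

**Proposition 5** *There is a learner which, given $\varepsilon\in(0,1)$, a set $A\subseteq\mathcal V$ and a number $L\ge\lambda(G[\mathcal V\setminus A])$, learns every order in $\mathcal L(G)$ with expected error at most $\varepsilon$ from at most*
$$\big\lceil1024\,\varepsilon^{-2}\,d^{2|A|}\,(2nd)^{128L/\varepsilon}\big\rceil$$
*random examples. It needs no other information about $G$. Learning, and comparing two outcomes afterwards, take a number of arithmetic operations polynomial in this bound and in $nd$.*

The learner will sort outcomes by their estimated proportion of wins, a classical way of turning a tournament into a ranking (see [16]). We first bound the error of this step.

**Lemma 1.** *If $\succ'$ orders outcomes by a function $u$, with ties broken arbitrarily, then $\Delta(\succ,\succ')\le8\,\mathbb E|u-r|$.*

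*Proof:* Fix $x$ and $t\ge0$. The outcomes $y\prec x$ with $r(x)-r(y)\le t$ have total mass at most $t$, by (1) applied to $x$ and the lowest of them. The same holds above $x$.

Let $e=|u-r|$. If the orders disagree on $(x,y)$, then $x\ne y$ and $|r(x)-r(y)|\le2\max(e(x),e(y))$. By symmetry,
$$\Delta(\succ,\succ')\le2\Pr\big[y\ne x,\ |r(x)-r(y)|\le2e(x)\big]\le8\,\mathbb Ee.\qquad■$$

*Proof of Proposition 5:* Let $U=\mathcal V\setminus A$ and $k=\lfloor128L/\varepsilon\rfloor$. Expand $\sigma$ in the basis $\phi_\alpha(x)\phi_\beta(y)$. Define the degree of $(\alpha,\beta)$ as $|U\cap\operatorname{supp}\alpha|+|U\cap\operatorname{supp}\beta|$, and let $\mathcal B$ be the set of pairs of degree at most $k$. Then
$$|\mathcal B|\le d^{2|A|}\sum_{j\le k}\binom{2n}j(d-1)^j\le d^{2|A|}(2nd)^k.\tag{3}$$
The learner takes $m=\lceil1024|\mathcal B|/\varepsilon^2\rceil$ examples and proceeds as follows.

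1. For each $(\alpha,\beta)\in\mathcal B$, it averages $\sigma(x,y)\phi_\alpha(x)\phi_\beta(y)$ over the examples. Let $h$ be the function with these coefficients on $\mathcal B$ and zero coefficients elsewhere.
2. It sets $g(x,x)=0$, and $g(x,y)=\operatorname{sign}h(x,y)\in\{-1,1\}$ for $x\ne y$.
3. It draws fresh unlabelled outcomes $y_1,\dots,y_m$ from $\mu$. It orders $D$ by $u(x)=\frac1m\sum_jg(x,y_j)$, breaking ties lexicographically.

Two values of $\sigma$ differ by at most 2. So (1) and (2) give
$$\sum_{(\alpha,\beta):\ \alpha_i\ne0}\hat\sigma(\alpha,\beta)^2\le\mathbb E\,|\sigma(x,y)-\sigma(x^{(i)},y)|=I_i(r),$$
and likewise for $\beta_i\neq0$. Summing over $i\in U$ and applying Proposition 3, the sum of the $\hat\sigma(\alpha,\beta)^2$ weighted by degree is at most $4L$. The squared coefficients outside $\mathcal B$ therefore sum to at most $4L/(k+1)$. Each estimate in step 1 is unbiased and has variance at most $1/m$. Hence
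$$\mathbb E(h-\sigma)^2\le\eta:=\frac{4L}{k+1}+\frac{|\mathcal B|}m.\tag{4}$$

Wherever $g\ne\sigma$ we have $|h-\sigma|\ge1$, so $\mathbb E|g-\sigma|\le2\eta$. It follows that $\mathbb E|u-r|\le2\eta+m^{-1/2}$. By Lemma 1, the expected error is at most
$$\frac{64L}{k+1}+\frac{16|\mathcal B|}m+\frac8{\sqrt m}\le\frac\varepsilon2+\frac\varepsilon4+\frac\varepsilon4.\qquad■$$

Taking $A=\emptyset$ and $L=\sqrt n$ gives:

**Corollary 1.** *A single learner, which knows neither the graph nor the tables, learns every completion of every acyclic CP-net with expected error $\varepsilon$ from $(nd)^{O(\sqrt n/\varepsilon)}$ examples.*

Step 1 also applies to examples from several users, the situation that motivates weak consistency in [1]. Suppose that each example is labelled by a user drawn independently of the pair, and that every user has an acyclic graph of her own. By convexity, (4) holds with $\sigma$ replaced by its average over the users. So $h$ estimates, in mean square, the margin by which the population prefers $x$ to $y$.

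*Proof of the upper bound in Proposition 1:* Partition $\mathcal V$ greedily, removing a largest remaining clique at each step. Let $c_1\ge c_2\ge\dots$ be the sizes, and let $c(i)$ be the size of the part containing $i$.

List the elements of any clique $C$ in order of removal. When the $j$-th from the end is removed, at least $j$ elements of $C$ are still available, so its part has size at least $j$. Thus $\sum_{i\in C}1/c(i)\le1+\ln\omega$.

Let $l$ attain the minimum in Definition 2 for this partition. Let $A$ be the union of the first $l$ parts, and $U=\mathcal V\setminus A$. For any random clique $C$ of $G[U]$,
$$\sum_{i\in U}\sqrt{\Pr[i\in C]}\le\Big(\sum_{i\in U}c(i)\Big)^{1/2}\Big(\mathbb E\sum_{i\in C}\frac1{c(i)}\Big)^{1/2}\le\Big((1+\ln\omega)\sum_{j>l}c_j^2\Big)^{1/2}=:L.$$
Since $|A|+L/\varepsilon\le K(G,\varepsilon)\sqrt{1+\ln\omega}$ and $\varepsilon^{-2}\le n$, Proposition 5 gives the bound. ■

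### 4.3 Constructing completions that are hard to learn

We return to the uniform binary case. Partition $\mathcal V$ into nonempty cliques, called *blocks*. A block is *even* in $x$ if the product of its values is 1. The *parity net* of the partition is the CP-net over $G$ in which each attribute prefers the value that makes its block even. We show that this single net has enough completions to defeat any learner.

**Lemma 2.** *Let the blocks have sizes $b_j\le b$. Choose weights $a_j\in(0,1]$, and put $W=\sum_ja_jb_j$ and $Q=\sum_ja_j^2$. For every learner asking at most $m$ comparisons and every integer $M\ge1$, there is a completion of the parity net on which the learner's expected error is at least*
$$\frac1{2+22\sqrt Q}-\frac{64b}W-8M\,2^{-W/8}-\sqrt{\frac mM}.$$

*Proof:* We build a random completion whose comparisons on a test sample are almost independent.

*The completion.* A *term* is the set of outcomes obtained by choosing a set $J$ of blocks, possibly empty, and fixing an even assignment on each block of $J$. Its *width* is $\sum_{j\in J}b_j$, so its mass is $2^{-\text{width}}$. Give each term an independent exponential random variable, its *clock*, of rate $\prod_{j\in J}a_j$. (Such a race of clocks is the usual realization of Luce's choice model [17].)

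Let $\tau(x)$ be the smallest clock of a term containing $x$, and call that term the *winner* of $x$. Prefer outcomes with smaller $\tau$. Break ties in favour of more even blocks, and then lexicographically.

An improving swap turns an odd block into an even one. No term containing the worse outcome fixes that block, so every such term contains the better outcome too. Thus $\tau$ does not increase, while the number of even blocks does. The order is therefore a completion of the parity net.

*Winners are wide.* For each set $J$ of blocks that are even in $x$, exactly one term with block set $J$ contains $x$. Hence $\tau(x)$ is exponential with rate
$$Z(x)=\prod_{j\text{ even in }x}(1+a_j),$$
and the winner has block set $J$ with probability $\prod_{j\in J}a_j/Z(x)$. For uniform $x$, the blocks therefore enter the winner independently, block $j$ with probability $\frac{a_j}{2(1+a_j)}\ge a_j/4$. The winner's width $Y$ satisfies $\mathbb EY\ge W/4$ and $\operatorname{Var}Y\le b\,\mathbb EY$. By Chebyshev's inequality,
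$$\Pr[Y<W/8]\le4b/\mathbb EY\le16b/W.$$

*Decoupling a test sample.* Draw $M$ test pairs $(x_t,y_t)$, independently of the clocks and of the learner. Call a term *shared* if it contains at least two of these $2M$ outcomes, counted with multiplicity. The winner of a test outcome is independent of the other test outcomes. So it is shared with probability at most
$$q=16b/W+2M\,2^{-W/8}.$$

Define $\tau^*$ like $\tau$, except that each test outcome uses its own fresh copies of the clocks of the shared terms. Given the test outcomes, the $2M$ values of $\tau^*$ are independent exponentials with rates $Z$. The clocks seen by any one outcome have the same law as before, so its new winner is also shared with probability at most $q$. If neither of its two winners is shared, its values of $\tau$ and $\tau^*$ coincide.

Label each test pair artificially by comparing $\tau^*$. Each artificial label then differs from the true one with probability at most $4q$.

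*Counting outputs.* Fix the learner's random choices. Its output then belongs to a list of at most $2^m$ orders, and the list does not depend on the clocks or on the test. Given the test outcomes, any fixed order makes independent errors on the artificial labels, the $t$-th with probability at least
$$\beta_t=\frac{\min(Z(x_t),Z(y_t))}{Z(x_t)+Z(y_t)}.$$

We use a standard consequence of Hoeffding's lemma [18, §2.5]: among $N$ random variables, each an average of $M$ independent variables in $[0,1]$, the largest shortfall below the mean has expectation at most $\sqrt{\ln N/(2M)}$. The learner's expected error rate on the artificial labels is thus at least $\mathbb E\beta_1-\sqrt{m/M}$. On the true labels it is at least
$$\mathbb E\beta_1-\sqrt{m/M}-4q.$$
As the test is independent of the run of the learner, this also bounds its expected error $\Delta$ from below. The bound holds on average over the learner's choices and the completion, hence for some completion.

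*Estimating $\mathbb E\beta_1$.* We have $\beta_1=1/(1+e^{|\xi|})$, where $\xi=\ln Z(x_1)-\ln Z(y_1)$. Let $v$ be the standard deviation of $\ln Z(x)$, so that $v^2=\frac14\sum_j\ln^2(1+a_j)\le Q/4$.

- Suppose $v\le1/2$. Since $\beta_1\ge\frac12-\frac{|\xi|}4$ and $\mathbb E|\xi|\le2v$, we get $\mathbb E\beta_1\ge\frac{1-v}2\ge\frac1{2+4v}$.
- Suppose $v>1/2$. With probability at least $3/4$, $\ln Z(x)$ is within $2v$ of its mean. Split this range into at most $6v$ intervals of length at most 1. By Cauchy–Schwarz, two independent values fall in the same interval with probability at least $(3/4)^2/(6v)$. In that event $\beta_1\ge1/4$, so $\mathbb E\beta_1\ge1/(44v)$.

In both cases $\mathbb E\beta_1\ge1/(2+44v)\ge1/(2+22\sqrt Q)$. ■

It remains to choose the blocks and their weights.

*Proof of the lower bound in Proposition 1:* Let $s_0=\lceil10^8\delta^{-4}\rceil$ and $s=\max(s_0,\lceil\varepsilon^{-2}\rceil)$. For $n\ge s_0$ we have $s\le n$. Take a partition attaining $K=K(G,\varepsilon)$, and put
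$$H=\sum_{j\le s}c_j,\qquad R=\Big(\sum_{j>s}c_j^2\Big)^{1/2},\qquad\kappa=H+\sqrt s\,R.$$
Then $\kappa\ge K$ and $\kappa\ge H\ge s$. Let $b=\lceil\kappa/s\rceil\le2\kappa/s$. Cut each clique of the partition into blocks of size $b$ and at most one smaller block.

The first $s$ cliques yield at most $s+H/b\le2s$ blocks, of total size $H$. The other cliques have size at most $H/s\le b$ and remain whole. By two applications of Cauchy–Schwarz, the sum $S$ of the squared block sizes satisfies
$$S\ge\frac{H^2}{2s}+R^2\ge\frac{\kappa^2}{3s},\qquad\text{and so}\qquad\frac b{\sqrt S}\le\sqrt{\frac{12}s}.$$

Set $a_j=\delta b_j/(22\varepsilon\sqrt S)$. These weights are at most 1, because $\varepsilon\sqrt s\ge1$. They give $22\sqrt Q=\delta/\varepsilon$ and $W=\delta\sqrt S/(22\varepsilon)$. Using $\varepsilon\le\frac12-\delta$ and $s\ge s_0$, we obtain
$$\frac1{2+22\sqrt Q}=\frac\varepsilon{2\varepsilon+\delta}\ge\varepsilon+\delta\varepsilon,\qquad\frac{64b}W\le\frac{1408\sqrt{12}\,\varepsilon}{\delta\sqrt s}\le\frac{\delta\varepsilon}2.$$
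By Lemma 2, a learner with expected error at most $\varepsilon$ on every completion of the parity net must satisfy, for every $M\ge 1$,
$$8M\,2^{-W/8}+\sqrt{m/M}\ge\delta\varepsilon/2 .$$

Since $\varepsilon^2s\le s_0$, we have $W\ge\delta K/(22\sqrt{3s_0})$. Moreover $K\ge\sqrt n$ and $\varepsilon\ge n^{-1/2}$. Take $M=\lceil2^{W/16}\rceil$. For $n$ large in terms of $\delta$, the first summand above is at most $\delta\varepsilon/4$, and then
$$m\ge(\delta\varepsilon/4)^2\,2^{W/16}\ge2^{W/32}.$$
This is the required bound. The net was fixed throughout, so the learner may know it. A learner that chooses its questions can simulate random examples, so the bound applies to $m(G,\varepsilon)$. ■

**Corollary 2.** *Fix $\varepsilon\in(0,\frac12)$, and let $G_n$ be a graph on $n$ attributes for each $n$. Then $m(G_n,\varepsilon)=2^{o(n)}$ if and only if $\omega(G_n)=o(n)$.*

*Proof:* Necessity follows from Proposition 1 and $K\ge\omega$. For sufficiency, run the learner of Proposition 5 with $A=\emptyset$ and $L=\sqrt{\omega n}$. Then $k=o(n)$, and the first bound in (3) is $2^{o(n)}$. ■

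## 5 Conclusion

A hypothesis on the dependence structure constrains the user's entire order, including the many comparisons on which her CP-net is silent. Up to logarithmic factors in the exponent, only the cliques of mutual dependence affect the cost of learning that order. To the same precision, neither knowing the tables nor choosing the questions helps in the worst case.

Our bounds on the effect of swaps match within a constant. Our bounds on $\log m(G,\varepsilon)$ differ by a factor $O(\log n)$ when $\omega$ is bounded, and $O(\log^{3/2}n)$ in general. A factor $\log n$ of the same kind separates the bounds of [7] and [10], and we have not removed it. Our lower bounds also concern binary attributes only, so the best dependence on the domain size is not settled here. Some assumption on the distribution is unavoidable: the outcomes with exactly $\lfloor n/2\rfloor$ preferred values are pairwise incomparable in a separable net, and a user may rank these exponentially many outcomes in any way she likes.
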